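\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\e}{\mathbf{e}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Identifying a generic Markov chain from $k+2$ transitions]{A generic Markov chain of any given order on $k$ letters is identified by $k+2$ recorded transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how few transitions of a higher order Markov chain need to be recorded. A chain of known order $s$ on $k$ letters, with positive transition probabilities, has $k^{s}(k-1)$ parameters. We prove that, outside a proper algebraic subset of the parameter space, all of them are uniquely determined by the law of the occurrence times of $k+2$ explicit words of length $s+1$. This holds for every $k\ge2$ and $s\ge1$. The filters of Ghosh and Chakraborty for the same model record at least $k^{s}$ words. We also show that at least $k/2$ words are needed at every order, and at least $k-2$ at order one. The exceptional set cannot be removed: identifying every positive stationary chain takes exponentially many words in $s$. Finally, for generic parameters we give a consistent and asymptotically normal estimator based on one filtered realization.
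\end{abstract}

\maketitle

\section{Introduction}

One way to reduce a long symbolic sequence is to choose a few patterns in advance and store only the places where they occur. Ghosh and Chakraborty \cite{GC} proposed this for Markov chains. A filter specifies the transitions to be recorded, and the parameters are estimated from what remains. Their basic question is how much can be discarded before the parameters cease to be identifiable.

The question is most pressing for chains of higher order. A process $\xi_1,\xi_2,\ldots$ on $k$ letters is a homogeneous Markov chain of order $s$ if
\[
\Pr(\xi_t=b\mid \xi_1,\ldots,\xi_{t-1})=p(b\mid \xi_{t-s},\ldots,\xi_{t-1}),\qquad t>s.
\]
It can be viewed as a simple chain on the $k^s$ words of length $s$, whose transitions are the words of length $s+1$. The filters prescribed for this model in \cite[Sections 4 and 6]{GC} record a transition out of every state. They therefore track at least $k^s$ words.

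We show that, for generic parameters, the number of words need not grow with the order at all. The $k$ constant words and two alternating words determine a positive chain of known order uniquely, provided its parameter lies outside a proper algebraic subset (Theorem \ref{main}). The number $k+2$ is within $4$ of the best bound valid for all orders, and at each single order at least $k/2$ words are needed (Theorem \ref{lower}). The paper \cite{GC} asks for identifiability at every parameter value. For stationary chains we prove that this stronger demand forces exponentially many words (Theorem \ref{every}). So the exponential cost is caused entirely by a set of measure zero.

Several neighbouring problems have been studied. Computing the law of pattern occurrences from a known chain is a developed subject; see Aston and Martin \cite{AM}. Harunari et al.\ \cite{HDPR} and van der Meer, Ertel and Seifert \cite{MES} use waiting times between a few visible transitions to infer dissipation and features of the network. Bl{\aa}sten et al.\ \cite{BILL} recover a whole transition matrix, and the graph, from observations at a subset of states. They treat reversible walks on undirected graphs satisfying a geometric condition. The corresponding question for linear compartmental models is understood for special graphs such as trees \cite{BGMSS}. Garcia Puente et al.\ \cite{GGMS} give algorithms that add inputs and outputs until a given model becomes locally identifiable. We know of no earlier bound independent of the order for our problem, even for identifiability up to finitely many alternatives.

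Our proof starts from a classical fact: two minimal linear systems with the same response are similar \cite{Kal}. This was used for aggregated Markov chains by Kienker \cite{Kie}. The task is to show that the similarity is diagonal, although it is known at only $k+2$ of the $k^s$ states. We first prove an infinitesimal version, by degenerating to a chain that almost always repeats the letter seen $s$ steps earlier. This version survives the loss of all constraints in one suitable row, and that redundancy lets us spread uniqueness from state to state. The principle that redundant local uniqueness gives global uniqueness is borrowed from Tanigawa's theorem on the rigidity of frameworks \cite{Tan}.

Section 2 fixes the notation. Section 3 states the identifiability results and Section 4 proves the lower bounds. Section 5 treats estimation. Section 6 is an appendix containing the proof of the main theorem.

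\section{Setup}

Let $k\ge2$, $s\ge1$, $V=\{1,\ldots,k\}^s$ and $N=k^s$. The elements of $V$ are the \emph{states}, and the states $a^s=a\cdots a$ are called \emph{constant}. A word $f=awb$, with $a,b$ letters and $w$ of length $s-1$, is a \emph{transition} from its tail $f^-=aw$ to its head $f^+=wb$. We identify $f$ with the pair $(f^-,f^+)$.

Let $\cS$ be the space of complex $V\times V$ matrices that vanish off the transitions. We write $p_f$ for the entry of $P\in\cS$ at $f$. The parameter space is
\[
\Theta=\{P\in\cS:\ p_f>0\text{ for all }f,\ P\mathbf1=\mathbf1\},
\]
of dimension $(k-1)N$. We write $\e_v$ for the coordinate column vectors and $[P,X]=PX-XP$. A property holds \emph{generically} if it holds outside a proper algebraic subset.

A \emph{filter} is a nonempty set $\F$ of transitions, that is, the support of a filter matrix of \cite{GC}. The filtered chain displays the state at a given time if the transition entering or leaving it at that time belongs to $\F$. Otherwise it displays a blank. Equivalently, we store the times at which each word of $\F$ occurs. Our filters are
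\[
\F_0=\{a^{s+1}:1\le a\le k\},\qquad
\F_*=\F_0\cup\{1212\cdots,\ 2121\cdots\},
\]
where the two alternating words have length $s+1$.

\begin{example}
A chain of order $10$ on the DNA alphabet has $3\cdot4^{10}=3{,}145{,}728$ parameters. The filter $\F_*$ consists of six words of length $11$:
\[
\mathtt{A}^{11},\quad \mathtt{C}^{11},\quad \mathtt{G}^{11},\quad \mathtt{T}^{11},\quad
\mathtt{ACACACACACA},\quad \mathtt{CACACACACAC}.
\]
\end{example}

\section{Identifiability}

For $f,g\in\F$ and $n\ge0$ put
\begin{equation}\label{K}
K_{fg}(n)=(P^n)_{f^+,g^-}\,p_g .
\end{equation}

\begin{lem}\label{data}
Let $P\in\Theta$. For any initial distribution, the law of the filtered chain determines $K$. Conversely, the values $K(n)$ with $n<2N$ determine $K$ and the law of the stationary filtered chain.
\end{lem}

\begin{proof}
For large $t$ the word $f$ occurs at time $t$ with positive probability. Given this event, $K_{fg}(n)$ is the probability that $g$ occurs at time $t+n+1$. This proves the first assertion.

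By the Cayley--Hamilton theorem, the difference of two sequences of the form $CM^nB$, with $M$ of size $N$, satisfies a monic linear recurrence of order $2N$. So the first $2N$ terms determine $K$. The stationary probability of $g$ is $\pi_g=\lim_nK_{fg}(n)>0$. The probability that $f_1,\ldots,f_m$ occur at times $t_1<\cdots<t_m$ is
\[
\pi_{f_1}\prod_{i<m}K_{f_if_{i+1}}(t_{i+1}-t_i-1).
\]
Inclusion--exclusion now gives the whole law.
\end{proof}

\begin{defn}
Two elements of $\Theta$ are \emph{$\F$-equivalent} if they have the same $K$, that is, if their stationary filtered chains have the same law. The filter $\F$ is
\begin{itemize}
\item \emph{identifiable} if every equivalence class is a single point;
\item \emph{generically identifiable} if the class of a generic $P$ is $\{P\}$;
\item \emph{generically finite} if the class of a generic $P$ is finite.
\end{itemize}
\end{defn}

The competing parameter is always an arbitrary element of $\Theta$. By Lemma \ref{data}, inequivalent parameters remain distinguishable whatever their initial distributions. The next theorem is our main result, and it is proved in the appendix.

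\begin{thm}\label{main}
Let $k\ge2$ and $s\ge1$.
\begin{enumerate}
\item[a)] The filter $\F_*$, which has $k+2$ transitions, is generically identifiable.
\item[b)] The filter $\F_0$, which has $k$ transitions, is generically finite.
\end{enumerate}
\end{thm}

Enlarging a filter only adds entries to $K$, so we get the following.

\begin{cor}
Every filter containing $\F_*$ is generically identifiable.
\end{cor}

For two letters, part b) can be improved to a single word. The argument uses the shift-and-add property of maximal shift register sequences \cite{Gol}.

\begin{prop}
On the alphabet $\{0,1\}$, the filter $\{0^{s+1}\}$ is generically finite for every $s\ge2$.
\end{prop}

\begin{proof}
Take a linear shift register of period $N-1$, with successive states $x_0=0^{s-1}1,x_1,\ldots,x_{N-2}$. There is an additive identification of $V$ with the field of order $N$ under which $x_i=\alpha^i$ for a primitive element $\alpha$. The two successors of $x_i$ are $\alpha^{i+1}$ and $\alpha^{i+1}+1$. Consider the path $x_0,\ldots,x_{N-2},0^s$. Let $x_{j(i)}$ be the successor of $x_i$ that this path does not use, and let $\theta_i$ be the probability of moving to it.

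The sequence $K$ determines the loop probability at $0^s$ and the law of the return time to $0^s$. Hence it determines the generating function $G(y)$ of the passage time from $x_0$ to $0^s$. The coefficients of $G$ are polynomials in $\theta$, and at $\theta=0$
\[
\partial G/\partial\theta_i=y^{N-1}\big(y^{\,i+1-j(i)}-1\big).
\]
For $i<N-2$ we have $\alpha^{j(i)-i-1}=1+\alpha^{-i-1}$, so the numbers $i+1-j(i)$ are distinct and nonzero modulo $N-1$. For $i=N-2$ the number is $N-1$. The derivatives are thus linearly independent. A polynomial map whose Jacobian has full column rank at one point has finite fibres through generic points.
\end{proof}

\section{Necessary number of recorded transitions}

Let $m(k,s)$ be the least size of a generically identifiable filter. Part a) below is a parameter count of the kind familiar for aggregated chains \cite{FR}.

\begin{thm}\label{lower}
Let $\F$ be generically finite. Then
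\begin{enumerate}
\item[a)] $|\F|\ge k/2$;
\item[b)] $|\F|\ge k-2$ if $s=1$.
\end{enumerate}
Consequently $\lceil k/2\rceil\le m(k,s)\le k+2$ for all $s$, and $k-2\le\max_s m(k,s)\le k+2$.
\end{thm}

\begin{proof}
By the constant rank theorem, a polynomial map with finite fibres through generic points has generically injective differential.

a) Put $r=|\F|$. Consider $(C,M,B)\mapsto(CM^nB)_{n<2N}$ on matrices of sizes $r\times N$, $N\times N$ and $N\times r$. This map is constant under changes of basis. These act freely on the dense set where the columns of the $M^nB$ span the whole space. So its differential has rank at most $2rN$ everywhere.

The map $(\mu,P)\mapsto(\mu^nK(n))_{n<2N}$ on $(0,\infty)\times\Theta$ factors through it. Its value determines $\mu^nK(n)$ for all $n$. It therefore determines $\mu$, because $K(n)$ has a positive limit. Its generic fibres are thus finite, and $(k-1)N+1\le2rN$. Hence $2r\ge k$.

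b) Suppose $|\F|=k-c$ with $c\ge3$. Here ``head'' and ``tail'' refer to transitions of $\F$. Let $\alpha$ states be non-heads, $\beta$ be non-tails, and $h$ be both. Then $\alpha,\beta\ge c$. Consider the real matrices $X$ with
\[
X\mathbf1=0,\qquad \e_i^{T}X=0\ \text{ for heads }i,\qquad X\e_j=X_{jj}\e_j\ \text{ for tails }j.
\]
They form a space of dimension $\alpha\beta-h$. The direction $[P,X]$ is tangent to $\Theta$, and the derivative of $P^n$ along it is $[P^n,X]$. So the derivative of $K$ vanishes if
\[
[P,X]_g=-X_{g^-g^-}\,p_g\qquad\text{for all }g\in\F.
\]
This equation holds automatically when $g^-$ is a head and $g^+$ is a tail. There are $k-\alpha-\beta+h$ states that are both heads and tails, so at most $2(\alpha+\beta-h-c)$ equations remain. Since
\[
\alpha\beta-h-2(\alpha+\beta-h-c)=(\alpha-2)(\beta-2)+h+2c-4>0,
\]
there is a solution $X\ne0$. For generic $P$ and a head $i$, the rows $\e_i^TP^n$ span the whole space, as one sees at a cyclic permutation matrix. Thus $[P,X]=0$ would force $X=0$. So the differential of $K$ is generically not injective, a contradiction.
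\end{proof}

The situation changes completely if no exceptional parameters are allowed.

\begin{thm}\label{every}
Suppose the chain of independent uniform letters is $\F$-equivalent to no other element of $\Theta$, as is the case when $\F$ is identifiable. Then
\[
|\F|\ge\frac{k^{(s-3)/2}}{2(s+2)\sqrt s}.
\]
\end{thm}

\begin{proof}
Put $r=|\F|$ and $j=\lceil\log_k2s\rceil$, so that $k^{s-j-2}/2>k^{s-3}/(4s)$. If $s<j+2$ the bound is less than one. Otherwise we use a synchronizing code in the manner of Gilbert \cite{Gil}. Let $\mathcal U$ be the set of states $1^j\,2\,y\,2$ in which $y$ does not contain $1^j$. A union bound gives $|\mathcal U|\ge k^{s-j-2}/2$. No nonempty proper suffix of a word of $\mathcal U$ is a prefix of a word of $\mathcal U$.

Let $P_0$ be the uniform chain. For $u=1w\in\mathcal U$ put $m_u=\e_{w1}-\e_{w2}$. For real numbers $x_u$ put
\[
D=\sum_u x_u\e_um_u^T,\qquad x=\sum_ux_u\e_u .
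\]
For $u,u'\in\mathcal U$ the number $m_u^TP_0^t\e_{u'}$ equals $k^{1-s}$ if $t=s-1$, and $0$ otherwise. So every column of $DP_0^tD$ is a multiple of $x$. For $f,g\in\F$, $0\le t\le s$ and $0\le t'<s$, impose
\[
D_g=0,\qquad \e_{f^+}^TP_0^t\,x=0,\qquad \e_{f^+}^TP_0^tDP_0^{t'}\e_{g^-}=0 .
\]
These are at most $r^2(s+2)^2$ linear conditions. They extend to all $t,t'\ge0$, because $P_0^t=P_0^s$ and $DP_0^t=0$ for $t\ge s$. Under them, every term containing $D$ in the expansion of $\e_{f^+}^T(P_0+D)^n\e_{g^-}$ vanishes.

If $|\mathcal U|>r^2(s+2)^2$, a small nonzero solution gives a different element $P_0+D$ of $\Theta$ equivalent to $P_0$. Hence $r^2(s+2)^2\ge k^{s-3}/(4s)$.
\end{proof}

\section{Estimation}

Apply $\F_*$ to one realization of length $n$. If $\rho<1$ is the largest transition probability, the long-run proportion of times at which a word is recorded is at most $(k+2)\rho^{s+1}$. For $m<2N$, let $\hat K_{fg}(m)$ be the proportion of occurrences of $f$ that are followed by $g$ after $m+1$ steps, with $0/0=0$. Write $\kappa(P)$ for the vector $(K_{fg}(m))_{f,g\in\F_*,\,m<2N}$.

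\begin{cor}
Let the true parameter $P\in\Theta$ be generic and interior to a compact set $\Theta_0\subset\Theta$. Let $\hat P_n$ be a measurable minimizer of $\|\hat K-\kappa(\cdot)\|_2$ over $\Theta_0$. For any initial distribution, $\hat P_n\to P$ almost surely, and $\sqrt n(\hat P_n-P)$ has a centred normal limit.
\end{cor}

\begin{proof}
The entries of $\hat K$ are ratios of empirical frequencies of blocks of bounded length. The ergodic theorem and the central limit theorem for finite chains show that $\hat K\to\kappa(P)$ almost surely, and that $\sqrt n(\hat K-\kappa(P))$ has a centred normal limit. Every limit point of $\hat P_n$ is equivalent to $P$, so it equals $P$ by Theorem \ref{main}.

By the same theorem, the Jacobian $J$ of $\kappa$ has full column rank at a generic $P$. The first order condition for the minimum then gives
\[
\hat P_n-P=(J^TJ)^{-1}J^T(\hat K-\kappa(P))+o_p(n^{-1/2}).\qedhere
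\]
\end{proof}

These statements concern fixed $k$ and $s$. We give no bound on the limiting variance, which may be very large. The exceptional set may also contain submodels of interest, such as chains of lower order. The exact value of $m(k,s)$ remains open.

\section{Appendix}

\subsection*{Proof of Theorem \ref{main}}

For $s=1$, the filter $\F_0$ gives the loop probabilities from $K(0)$ and then $P$ from $K(1)$. So assume $s\ge2$. We work over $\mathbb C$.

Let $\sigma(aw)=wa$ be the cyclic shift of $V$. Its orbits are called \emph{necklaces}. The transition $awb$ is a \emph{rotation} if $b=a$ and an \emph{$a$-flip} if $b\ne a$. A flip changes the letter counts, so it joins different necklaces. Parts 1--3 prove the following proposition, and Parts 4--5 deduce the theorem.

\begin{prop}\label{rigid}
Let $z$ be a state with $z_1\ne z_2$. A generic $P\in\cS$ has the following property. Suppose that the rows and columns of $X$ indexed by $z$ and by the constant states vanish, and that
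\begin{equation}\label{lin}
[P,X]_{ij}=0\quad\text{whenever $(i,j)$ is not a transition and $i\ne z$.}
\end{equation}
Then $X$ is diagonal. The same holds with all references to $z$ omitted.
\end{prop}

We prove both versions together. For the second, everything concerning $z$ in Parts 2 and 3 is to be ignored.

\subsection*{Part 1: Circulant matrices on a necklace}

For a necklace $O$, let $\Sigma$ be the $O\times O$ matrix with $\e_v^T\Sigma=\e_{\sigma v}^T$. A \emph{circulant} is a matrix commuting with $\Sigma$, or equivalently a polynomial in $\Sigma$. Let $\cL_a$ be the space of row vectors on $O$ that vanish at all states beginning with $a$.

Call $(U_1,\ldots,U_k)\in\prod_a\cL_a$ \emph{separating} if the only circulants $H$ with $U_aH\in\cL_a$ for all $a$ are the scalar matrices. Scalars always satisfy these linear conditions, so being separating is a Zariski open property.

\begin{lem}\label{circ}
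Separating tuples exist.
\end{lem}

\begin{proof}
Let $E$ be the diagonal matrix whose entry at $v\in O$ is the number $v_1$. Let $\Pi_a$ be the coordinate projection onto the states beginning with $a$. For a row vector $u$ take $U_a=u(E-aI)\in\cL_a$. The conditions on $H$ read $u(E-aI)H\Pi_a=0$. Summing over $a$ gives $u[E,H]=0$.

Identify $O$ with $\mathbb Z_n$, where $n=|O|$. The diagonal of $E$ is a function of least period $n$. Hence the indices of its nonzero Fourier coefficients $c_\chi$ generate $\mathbb Z_n$. Let $u_\psi$ be the Fourier coefficients of $u$ and $h_\chi$ the eigenvalues of $H$. The equation $u[E,H]=0$ becomes
\begin{equation}\label{lap}
\sum_\psi u_\psi\,c_{\chi-\psi}\,(h_\chi-h_\psi)=0\qquad(\chi\in\mathbb Z_n).
\end{equation}
List $\mathbb Z_n$ as $\chi_1,\ldots,\chi_n$ so that each $j>1$ has some $i<j$ with $c_{\chi_j-\chi_i}\ne0$. Let $i(j)$ be the least such $i$. Put $u_{\chi_j}=\tau^j$, and divide the equation for $\chi_j$ by $\tau^{i(j)}$. As $\tau\to0$, it tends to a nonzero multiple of the equation $h_{\chi_j}=h_{\chi_{i(j)}}$. These $n-1$ limiting equations are independent. So for small $\tau\neq0$ the only solutions of \eqref{lap} are constant.
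\end{proof}

\subsection*{Part 2: Walks from a constant state}

Consider the matrices $P\in\cS$ in which all rotations in a necklace $O$ have a common weight $\lambda_O$. The flips have arbitrary weights $p_f$. We assume that the numbers $\lambda_O^s$ are distinct and nonzero, and we write $\lambda_v=\lambda_O$ for $v\in O$.

Let the \emph{level} $\ell_a(v)$ be the number of letters of $v$ different from $a$. It is constant on necklaces. The transitions that raise it are exactly the $a$-flips. Fix $a$ and a necklace $O\ne\{a^s\}$ with $z\notin O$, and put
\[
L=\{v\ne z:\ \ell_a(v)<\ell_a(O)\}.
\]
Restrict $P$ to $L\cup O$, keep only rotations and $a$-flips, and erase the loop at $a^s$. The result has the block form
\[
Q=\begin{pmatrix}A&B\\0&\lambda_O\Sigma\end{pmatrix}.
\]
Each nonzero eigenvalue of $A$ is an $s$th root of $\lambda_{O'}^s$ for some $O'\ne O$. So the Sylvester equation
\begin{equation}\label{syl}
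AW+B=\lambda_OW\Sigma
\end{equation}
has a unique solution $W$, which is rational in the weights. Let $U_a^O$ be its row indexed by $a^s$.

Let $I_a(O)$ be the set of $a$-flips with head in $O$ and tail different from $z$. Since $W$ is linear in $B$,
\begin{equation}\label{U}
U_a^O=\sum_{f\in I_a(O)}p_f\,\gamma_f .
\end{equation}
The vectors $\gamma_f$ depend only on the rotation weights and on the $a$-flips within $L$. For large $|\lambda_O|$, iterating \eqref{syl} gives
\begin{equation}\label{walk}
\gamma_f=\sum_{n\ge1}(A^{n-1})_{a^s,f^-}\,\lambda_O^{-n}\,\e_{\sigma^{-n}f^+}^T .
\end{equation}
In words, consider a walk in $Q$ that starts at $a^s$ and first enters $O$ at step $n$, at the state $v$. It contributes its weight times $\lambda_O^{-n}$ to the coordinate $\sigma^{-n}v$ of $U_a^O$.

\begin{lem}\label{walks}
\begin{enumerate}
\item[a)] $U_a^O\in\cL_a$, identically in the weights.
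\item[b)] For generic weights, the vectors $\gamma_f$ with $f\in I_a(O)$ are linearly independent.
\item[c)] If $|O|\ge2$, then $(U_1^O,\ldots,U_k^O)$ is separating for generic weights.
\end{enumerate}
\end{lem}

\begin{proof}
a) Let $a^s=y_0,y_1,\ldots,y_n$ be a walk in $Q$. From one step to the next, the word $\sigma^{-t}y_t$ either stays the same or has one letter $a$ replaced. The first step is a flip, and it replaces the first letter. So $\sigma^{-n}y_n$ does not begin with $a$. This proves the assertion for large $|\lambda_O|$, and hence identically.

b) Let $f\in I_a(O)$ have head $v$. Then $v_s\ne a$. Write $v=a^jv'$, where $v'$ does not begin with $a$, and put $v^*=v'a^j$. The map $v\mapsto v^*$ is a bijection from the states of $O$ not ending with $a$ to those not beginning with $a$.

The unique shortest walk from $a^s$ to $v$ appends the $s-j$ letters of $v'$. It uses only rotations and $a$-flips, does not use the loop, and ends with $f$. It avoids $z$, because $f^-\ne z$ and all earlier states begin with $aa$. So it is a walk in $Q$, and it contributes to the coordinate $\sigma^{j-s}v=v^*$. Fix the other weights to be positive. By \eqref{walk},
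\begin{equation}\label{lead}
\lambda_O^{\,s-j}\gamma_f\longrightarrow c_f\,\e_{v^*}^T\quad\text{as }\lambda_O\to\infty,\qquad c_f>0 .
\end{equation}
The limits are independent, which proves b).

c) Let $\Omega\subseteq\prod_a\cL_a$ be the Zariski closure of the set of tuples $(U_a^O)_a$ as the weights vary. It is irreducible, so it suffices to find one separating tuple in $\Omega$. The weights of flips into $O$ do not occur in the vectors $\gamma_f$, and the sets $I_a(O)$ are disjoint. By \eqref{U} and \eqref{lead},
\begin{equation}\label{Om}
\Omega\supseteq\prod_a\operatorname{span}\{\e_{v^*}^T:\ v=f^+,\ f\in I_a(O)\}.
\end{equation}
If no flip leads from $z$ into $O$, the right side is $\prod_a\cL_a$ and Lemma \ref{circ} applies.

Otherwise write $z=aw$, and let $v=wb\in O$ with $b\ne a$. The letter counts show that this is the only flip from $z$ into $O$. Since $v_1=z_2\ne a$, we have $v^*=v$. So the right side of \eqref{Om} is the hyperplane $U_a(v)=0$ in $\prod_c\cL_c$. The distinct states $v$ and $\sigma^{-1}v$ do not begin with $a$, so $\dim\cL_a\ge2$.

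\textbf{Case 1:} $\dim\cL_a=2$. Choose $y\in O$ with $y_1\ne b$ and $y_2=b$. Take $U_a=\e_{\sigma^{-1}v}^T$, $U_b=\e_y^T$, and the other components zero. This tuple lies in $\Omega$. The condition $U_aH\in\cL_a$ forces $H=h_0I+h_1\Sigma$, and then $U_bH\in\cL_b$ forces $h_1=0$. So the tuple is separating.

\textbf{Case 2:} $\dim\cL_a\ge3$. Let $q>1$ be the least position with $v_q\ne a$. If $\sigma^qv=v$, then only $v$ and $\sigma^{q-1}v$ in $O$ would fail to begin with $a$. Hence $\sigma^qv\ne v$, and in particular $q<s$. Let $v^\circ$ be $v$ with its $q$th letter replaced by $a$. Starting from $a^s$, append the $s$ letters of $v^\circ$, rotate $q-1$ times, and take the $a$-flip to $\sigma^qv$.

We check that this walk avoids $z$. Its only states at the level of $z$ are $\sigma^jv^\circ$ with $0\le j<q$. For $j=0$ the state does not begin with $a$. For $0<j<q-1$ it begins with $aa$. For $j=q-1$ it is the tail of a flip into $O$ whose head is not $v$. So none of them is $z$.

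The walk has length $s+q$, so it contributes to $U_a^O(v)$. For positive weights and large $\lambda_O$ there is no cancellation. Thus the irreducible variety $\Omega$ strictly contains a hyperplane. It is therefore the whole space, and Lemma \ref{circ} applies.
\end{proof}

\subsection*{Part 3: Proof of Proposition \ref{rigid}}

Diagonal matrices satisfy \eqref{lin}, so we may assume that $X$ has zero diagonal. We must show that the resulting linear system in $X$ has only the zero solution. This is a Zariski open condition, so it is enough to verify it for one $P$.

\medskip
\textbf{Step 1: A degenerate system.} Let $d(i,j)$ be the least Hamming distance between $j$ and a cyclic shift of $i$. It satisfies the triangle inequality, vanishes exactly within necklaces, and equals $1$ on flips. Define
\[
(M*M')_{ij}=\sum_{m:\ d(i,m)+d(m,j)=d(i,j)}M_{im}M'_{mj}.
\]
In \eqref{lin}, multiply the $(i,j)$ entries of $P$ and $X$ by $\varepsilon^{d(i,j)}$, and divide equation $(i,j)$ by $\varepsilon^{d(i,j)}$. The coefficients are then polynomials in $\varepsilon$. At $\varepsilon=0$ the system says that
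\[
\Delta=P*X-X*P
\]
is supported on the transitions and on row $z$. If this system has only the zero solution, so does the system for small $\varepsilon\ne0$.

Take $P$ as in Part 2, with weights for which Lemma \ref{walks} holds for all $a$ and $O$. Let $X$ solve the degenerate system. Write $M^{[n]}$ for the part of a matrix $M$ on which $d=n$. The product $*$ respects this grading. Hence, if $X^{[m]}=0$ for all $m<n$, then
\begin{equation}\label{rot}
\Delta_{i,\sigma j}=\lambda_iX_{\sigma i,\sigma j}-\lambda_jX_{ij}\qquad\text{whenever }d(i,j)=n.
\end{equation}

\medskip
\textbf{Step 2: The diagonal blocks are circulant.} Let $i\ne z$ and $j$ lie in the same necklace. Then $X_{\sigma i,\sigma j}=X_{ij}$. For $j\ne i$ this follows from \eqref{rot}, since $(i,\sigma j)$ is not a transition. For $j=i$ both sides are zero.

So the block $X_O$ of $X$ on $O\times O$ is a circulant when $z\notin O$. When $z\in O$, shifting until the row index reaches $z$ gives $X_O=0$. In particular $\Delta^{[0]}=0$, so off row $z$ the matrix $\Delta$ is supported on flips.

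\medskip
\textbf{Step 3: The diagonal blocks vanish.} Let a dot denote differentiation with respect to the weights, in the direction given by $\dot p_f=\Delta_f$ for flips and $\dot\lambda_O=0$. We claim that
\begin{equation}\label{dU}
\dot U_a^O=U_a^OX_O\qquad(z\notin O,\ O\ne\{a^s\}).
\end{equation}
Let $\rho_a(M)$ keep the entries $M_{ij}$ with $\ell_a(j)-\ell_a(i)=d(i,j)$ and set the others to zero. We always have $\ell_a(j)-\ell_a(i)\le d(i,j)$. Equality holds for both $(i,m)$ and $(m,j)$ exactly when it holds for $(i,j)$ and $d(i,m)+d(m,j)=d(i,j)$. Therefore
\[
\rho_a(M*M')=\rho_a(M)\rho_a(M'),\qquad\text{and so}\qquad \rho_a(\Delta)=[\rho_a(P),\rho_a(X)].
\]
The last identity survives deleting $z$ and erasing the loop at $a^s$, because the corresponding rows and columns of $X$ vanish. By triangularity it also survives restriction to $L\cup O$. It then reads
\[
\begin{pmatrix}\dot A&\dot B\\0&0\end{pmatrix}
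=\left[Q,\begin{pmatrix}X_L&Y\\0&X_O\end{pmatrix}\right],
\]
where the last matrix is the restriction of $\rho_a(X)$. Thus
\[
\dot A=[A,X_L],\qquad \dot B=AY+BX_O-X_LB-\lambda_OY\Sigma .
\]
Differentiating \eqref{syl} gives $A\dot W+\dot AW+\dot B=\lambda_O\dot W\Sigma$. Since $X_O$ commutes with $\Sigma$, substitution shows that the unique solution is
\[
\dot W=WX_O-X_LW-Y.
\]
Row $a^s$ of $X_L$ and of $Y$ is zero, and \eqref{dU} follows.

Let $|O|\ge2$ and $z\notin O$. By Lemma \ref{walks}a) and \eqref{dU}, $U_a^OX_O\in\cL_a$ for all $a$. By Lemma \ref{walks}c), $X_O$ is scalar, and hence zero. Blocks of size one vanish because $X$ has zero diagonal. So $X^{[0]}=0$, and all $\dot U_a^O$ are zero.

\medskip
\textbf{Step 4: Flips into the necklace of $z$.} Such a flip has the form $(i,\sigma j)$, where $i$ and $j$ differ only in the first letter, $j$ is in the necklace of $z$, and $i$ is not. Put $x_t=X_{\sigma^ti,\sigma^tj}$. For $1\le t<s$ the pair $(\sigma^ti,\sigma^{t+1}j)$ is not a transition. So \eqref{rot} gives $\lambda_ix_{t+1}=\lambda_jx_t$. One of $x_1,\ldots,x_s$ lies in column $z$, so they all vanish. Therefore $\Delta_{i,\sigma j}=\lambda_ix_1-\lambda_jx_s=0$.

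\medskip
\textbf{Step 5: The remaining flips.} Fix $a$. We show that $\Delta_f=0$ for every $a$-flip with $f^-\ne z$, by induction on $\ell_a(f^+)$. Let $O$ be the necklace of $f^+$. If $z\in O$, use Step 4. Otherwise the induction hypothesis gives $\dot\gamma_g=0$ for all $g\in I_a(O)$. Then \eqref{U} yields
\[
0=\dot U_a^O=\sum_{g\in I_a(O)}\Delta_g\gamma_g ,
\]
and Lemma \ref{walks}b) completes the induction. So $\Delta$ vanishes off row $z$.

\medskip
\textbf{Step 6: Conclusion.} Let $n\ge1$, suppose $X^{[m]}=0$ for $m<n$, and let $d(i,j)=n$. By \eqref{rot}, $\lambda_iX_{\sigma i,\sigma j}=\lambda_jX_{ij}$ whenever $i\ne z$. If $i$ is in the necklace of $z$, iterating until row $z$ is reached gives $X_{ij}=0$. Otherwise $s$ iterations give $(\lambda_i^s-\lambda_j^s)X_{ij}=0$, so again $X_{ij}=0$. By induction $X=0$. This proves Proposition \ref{rigid}.\qed

\subsection*{Part 4: The similarity is diagonal}

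Let $Z_0$ be the set of constant states. Let $Z_*$ consist of these and the two alternating states $1212\cdots$ and $2121\cdots$. For $Z=Z_0$ or $Z=Z_*$, let $\Gamma$ be the variety of triples $(P,P',T)$ of invertible matrices such that
\begin{equation}\label{Gam}
P,P'\in\cS,\qquad P=TP'T^{-1},\qquad \e_v^TT=\e_v^T,\quad T\e_v=\e_v\quad(v\in Z).
\end{equation}
Call an irreducible component of $\Gamma$ \emph{dominant} if its projection to the coordinate $P$ has dense image in $\cS$.

Let $\mathcal G$ be the group of invertible diagonal matrices equal to $1$ on $Z$. It is connected, of dimension $\nu=N-|Z|$. It acts freely on $\Gamma$ by $(P,P',T)\mapsto(P,G^{-1}P'G,TG)$ and preserves each component. Fix a dominant component $\Gamma_1$. Then $\dim\Gamma_1\ge\dim\cS+\nu$.

\medskip
\textbf{Step 1: $P'$ can be moved in every direction.} Take a generic point of $\Gamma_1$. By dominance, its coordinate $P$ has the properties in Proposition \ref{rigid} for all admissible $z$. For a tangent vector $(\dot P,\dot P',\dot T)$ put $X=\dot TT^{-1}$. The rows and columns of $X$ indexed by $Z$ vanish, and
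\begin{equation}\label{tan}
[P,X]=T\dot P'T^{-1}-\dot P .
\end{equation}
If $\dot P'=0$, then $[P,X]\in\cS$, and $X$ is diagonal by Proposition \ref{rigid}. In that case $X$ determines the tangent vector. So the linear map $(\dot P,\dot P',\dot T)\mapsto\dot P'$ has a kernel of dimension at most $\nu$. It follows that this map is onto $\cS$, and that
\begin{equation}\label{dim}
\dim\Gamma_1=\dim\cS+\nu .
\end{equation}

For $J\subseteq V$, let $E_J$ be the coordinate projection onto $J$. Call a state $z$ \emph{fixed} if $T$ commutes with $E_{\{z\}}$ throughout $\Gamma_1$. The states of $Z$ are fixed. In Steps 2--4 we prove:
\begin{equation}\label{prop}
\text{if $z=aw$ is fixed and $z_1\ne z_2$, then every state of $J=\{w1,\ldots,wk\}$ is fixed.}
\end{equation}
The required identities are closed conditions, so it is enough to check them at generic points.

\medskip
\textbf{Step 2: The rows indexed by $J$.} For $j\in J$, Step 1 provides a tangent vector with $\dot P'=\e_z\e_j^T$. Since $z$ is fixed, $X$ commutes with $E_{\{z\}}$, and \eqref{tan} becomes
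\[
[P,X]=T_{zz}\,\e_z(\e_j^TT^{-1})-\dot P,\qquad T_{zz}\ne0 .
\]
Proposition \ref{rigid} applies to $X-X_{zz}E_{\{z\}}$, so $X$ is diagonal. Then $[P,X]\in\cS$, and hence $\e_j^TT^{-1}$ is supported on $J$. Thus $(T^{-1})_{J,V\setminus J}=0$, and so $T_{J,V\setminus J}=0$.

\medskip
\textbf{Step 3: The columns indexed by $J$.} A matrix of $\cS$ consists of square blocks, one for each word $u$ of length $s-1$. The block has rows $\{1u,\ldots,ku\}$ and columns $\{u1,\ldots,uk\}$. These row sets partition $V$, and so do these column sets. Hence the inverse transpose of an invertible element of $\cS$ lies in $\cS$ again.

Taking inverse transposes of all three matrices is therefore an involution of $\Gamma$. It maps $\Gamma_1$ to a dominant component on which $z$ is fixed. Step 2 for that component gives $(T^T)_{J,V\setminus J}=0$. So $T$ commutes with $E_J$.

\medskip
\textbf{Step 4: Separating the states of $J$.} Fix a letter $b$. There is exactly one walk of length $s-1$ from $wb$ to $b^s$, and none from $wb'$ when $b'\ne b$. Therefore
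\[
E_JP^{s-1}\e_{b^s}=c\,\e_{wb},\qquad E_J(P')^{s-1}\e_{b^s}=c'\,\e_{wb},
\]
with $c\ne0$ for generic $P$. By \eqref{Gam} and Step 3, $T$ maps the second vector to the first. So $T\e_{wb}$ is a multiple of $\e_{wb}$ for every $b$. Since $T$ commutes with $E_J$, this proves \eqref{prop}.

\medskip
\textbf{Step 5: Reaching every state.} Now let $Z=Z_*$. Given $v\in V$, choose an alternating state $x\in Z_*$ whose last letter differs from $v_1$. The successive windows of length $s$ in the word $xv$ lead from $x$ to $v$. Each window before the last begins with two different letters. By \eqref{prop}, $v$ is fixed. Hence, for $Z=Z_*$, the matrix $T$ is diagonal on every dominant component.

\subsection*{Part 5: Return to stochastic matrices}

Say that $P'\in\cS$ \emph{matches} $P\in\cS$ if $P^n$ and $(P')^n$ agree on $Z\times Z$ for all $n\ge0$. We use the uniqueness of minimal realizations \cite{Kal} in the following form. Suppose that the rows $\e_v^TP^n$ span $\mathbb C^N$ and that the columns $P^n\e_v$ span $\mathbb C^N$, where $v\in Z$ and $n\ge0$. Then every matching $P'$ satisfies \eqref{Gam} for some invertible $T$.

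A de Bruijn sequence of order $s$ gives a cyclic permutation matrix in $\cS$. This matrix is invertible and satisfies both spanning conditions, so the same is true of a generic $P\in\cS$. A generic $P$ also avoids the images of the components of $\Gamma$ that are not dominant. For generic $P\in\cS$ we conclude:
\begin{enumerate}
\item[(i)] if $Z=Z_*$, every matching $P'$ is diagonally conjugate to $P$;
\item[(ii)] if $Z=Z_0$, the matching matrices lie in finitely many diagonal conjugacy classes.
\end{enumerate}
Statement (i) is Step 5 of Part 4. For (ii), by \eqref{dim} the fibre of $\Gamma$ over a generic $P$ has dimension $\nu$. All orbits of $\mathcal G$ have dimension $\nu$, so this fibre is a finite union of orbits.

In either case let $\mathcal E$ be the Zariski closure of the set of $P\in\cS$ for which the conclusion fails. It is a proper subset of $\cS$. It is invariant under $P\mapsto\mu GPG^{-1}$, for $\mu\ne0$ and $G$ any invertible diagonal matrix, because applying this operation to both $P$ and $P'$ preserves matching. By the Perron--Frobenius theorem, every element of $\cS$ with all $p_f>0$ has the form $\mu GPG^{-1}$ with $P\in\Theta$. Such elements are Zariski dense in $\cS$. So $\mathcal E$ does not contain $\Theta$, and $\mathcal E\cap\Theta$ is a proper algebraic subset of $\Theta$.

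Finally, take $(\F,Z)=(\F_*,Z_*)$ or $(\F_0,Z_0)$. The heads of $\F$ form the set $Z$, and so do its tails. For $g\in\F$, choose $f\in\F$ with $f^+=g^-$. Then $K_{fg}(0)=p_g$. By \eqref{K}, $\F$-equivalent parameters therefore match.

Each diagonal conjugacy class contains at most one element of $\Theta$. Indeed, if $P$ and $G^{-1}PG$ both lie in $\Theta$, then $PG\mathbf1=G\mathbf1$, and irreducibility forces $G$ to be scalar. So for $P\in\Theta\setminus\mathcal E$, statement (i) gives part a) of Theorem \ref{main} and statement (ii) gives part b).\qed

\end{document}
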